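\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\begin{document}
\title{Adaptive Secrecy Capacity Regions of Layered Two-Way Wiretap Channels with an Aligned Eavesdropper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the secrecy capacity region, over all adaptive stochastic codes, of a class of finite two-way wiretap channels in which transmitting can prevent a user from hearing. Both users learn a state driven by User~2's input, and this state decides how many layers of User~1's symbol reach User~2. The eavesdropper is assumed to be aligned with the layers. This holds for every physically degraded eavesdropper, and for a noiseless sum of the inputs when the layers are defined by subgroups. The region is single-letter and covers strong one-sided, individual, and joint secrecy. It is attained by sending faster than User~2 can hear and then forwarding a hash of the eavesdropper's own observation. For the noiseless additive channel over an abelian group of order $q$, with User~1 full-duplex and User~2 half-duplex, User~1's one-sided secrecy capacity is $(\log q)^2/\log\frac{q^3}{2q-1}$. It falls to $\log(2-1/q)$ if User~1 does not adapt. For $q=2$ these values are about $0.707$ and $0.585$ bits, while the key-exchange inner bound of Hayashi and Chen gives at most $0.631$ bits.
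\end{abstract}

\section{Introduction}

A terminal of a two-way channel can let each input depend on what it has already received \cite{Shannon}. When an eavesdropper is listening \cite{Wyner}, the signal of one terminal also masks that of the other \cite{TY}. A radio usually pays for this masking, because it hears less, or nothing, while it transmits \cite{LEP,Zheng}.

This paper finds the best secret rates, over all causal strategies, in a model that includes this cost. User~1's symbol is divided into layers, as in the deterministic model of \cite{ADT}. The number of layers that User~2 hears depends on User~2's own input, and possibly on chance. We treat three criteria together: secrecy of User~1's message only, of each message separately, and of both messages jointly.

Most work on two-way wiretap channels concerns inner bounds. These use cooperative jamming \cite{TY,HC23}, key exchange \cite{GKYG,CH24}, and key generation from the jamming noise \cite{PB}. Outer bounds for adaptive codes appear in \cite{HY,GK}. Cases with a known adaptive region include the noiseless modulo-two channel \cite{HY} and a degraded Gaussian channel under individual secrecy \cite{QDT}. Our starting point is the work of Hayashi and Chen \cite{HC26}. They proved a key-exchange inner bound under strong one-sided secrecy, showed that it beats all non-adaptive codes on a binary family with noiseless cross-links, and left capacity characterizations for adaptive codes open. For one-way channels with feedback, the closest exact results are those of Ahlswede and Cai \cite{AC} for degraded channels and of Czap \emph{et al.} \cite{Czap} for erasure channels.

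The obstacle is the difference between a key and a message. Let $Y$ be the output known to both users and $Z$ the eavesdropper's output. Uncoded random inputs yield a key of rate $H(Y|Z)$. A message, however, needs redundancy so that User~2 can fill in the symbols it missed, and that redundancy also helps the eavesdropper. One must find the least revealing form of redundancy and prove that no causal strategy improves on it.

We obtain three results. First, Theorem~\ref{thm:main} gives the adaptive capacity region of every layered channel with an aligned eavesdropper, as defined in Section~\ref{sec:model}. The optimal redundancy is a hash of the eavesdropper's past observation. It completes User~2's data and tells the eavesdropper nothing new. The converse shows that every reliable code obeys the rate constraint that this forwarding requires.

Second, Theorem~\ref{thm:na} gives the exact one-sided region when User~1 does not adapt, for noiseless additive channels that satisfy a coset condition. Adaptation by User~2 alone brings no gain on these channels.

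Third, Theorem~\ref{thm:hd} evaluates both capacities in closed form for the noiseless additive channel with a half-duplex User~2. In the binary case the key-exchange regions of \cite[Theorem~3]{HC26} and \cite[Theorem~2]{GKYG} are strictly suboptimal.

Several ingredients come from elsewhere. Hash-and-forward is due to Cover and Kim \cite{CK}. Retransmitting what an eavesdropper has overheard was used for secure degrees of freedom by Yang \emph{et al.} \cite{YKPS}. Keys are extracted from a common output in \cite{AC}, and the converse in \cite{Czap} balances generated and consumed key. We obtain strong secrecy by privacy amplification over repeated runs, as in \cite{MW}. The converse of Theorem~\ref{thm:na} uses an auxiliary receiver in the sense of \cite{GA,GK}, whose choice was suggested by the Frankl--F\"uredi bound for cancellative families \cite{FF}.

The assumptions are restrictive in two ways. User~1 must learn what User~2 heard, and must be able to compute the relevant part of the eavesdropper's output. We do not determine the capacity of the Gaussian channel, of the modulo-two channel with independent noises, or of a channel with two half-duplex users.

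Section~\ref{sec:model} gives the model and the capacity theorem, and Section~\ref{sec:conv} proves the converse. Section~\ref{sec:code} builds the forwarding code, and Section~\ref{sec:leak} makes it secure. Section~\ref{sec:na} treats a non-adaptive User~1, Section~\ref{sec:hd} treats the half-duplex family, and Section~\ref{sec:end} concludes. Three lemmas are proved in the appendices.

\section{Channel model, codes, and information quantities}
\label{sec:model}

\subsection{Channel model}
All alphabets are finite, and logarithms are natural unless bits are specified. The binary entropy function is $h_2$, and $d_{\rm TV}$ is half the $\ell_1$ distance.

Let $f_0,\ldots,f_k$ be maps on $\mathcal X_1$ such that $f_0$ is constant, $f_k$ is the identity, and each $f_{j-1}$ is a function of $f_j$. We regard $f_j(x_1)$ as the top $j$ layers of $x_1$. In a \emph{layered channel}, the inputs $X_1,X_2$ produce a state $S$ according to $P_{S|X_2}$, and the users observe
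\begin{equation}
Y_1=S,\qquad Y_2=\bigl(S,f_{\ell(S)}(X_1)\bigr),
\end{equation}
where $\ell:\mathcal S\to\{0,\ldots,k\}$ is given. The eavesdropper's output $Z$ is drawn according to $P_{Z|X_1S}$. The channel is memoryless. User~1 can compute $Y_2$ from $(X_1,Y_1)$, so we call $Y:=Y_2$ the common output.

The eavesdropper is \emph{aligned} if there are maps $g_0,\ldots,g_k$ on $\mathcal Z$ and a set $\mathcal S_{\rm e}\subseteq\mathcal S$ of exposed states with the following properties.

\smallskip
\noindent\textbf{Condition (E1).} For every $s\in\mathcal S_{\rm e}$ and every $j$, there is an injective map $\pi_{j,s}$ such that $g_j(Z)=\pi_{j,s}(f_j(x_1))$ almost surely under $P_{Z|X_1S}(\cdot|x_1,s)$, for all $x_1$.

\smallskip
\noindent\textbf{Condition (E2).} For every $s\notin\mathcal S_{\rm e}$, the law $P_{Z|X_1S}(\cdot|x_1,s)$ depends on $x_1$ only through $f_{\ell(s)}(x_1)$. Under this law, $g_j(Z)$ is almost surely a constant depending only on $(j,s)$.

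\smallskip
The eavesdropper is not assumed to know $S$.

\begin{example}[Additive channels]\label{ex:add}
Let $G=G_0\supset G_1\supset\cdots\supset G_k=\{0\}$ be finite abelian groups. Take inputs in $G$ and
\begin{equation}
S=X_2,\qquad f_j(x)=x+G_j,\qquad Z=X_1+X_2.
\end{equation}
For every map $\ell$, the eavesdropper is aligned with $\mathcal S_{\rm e}=G$ and $g_j=f_j$. The map $\ell$ describes User~2's self-interference. The \emph{half-duplex channel} is the case $k=1$, $\ell(0)=1$, and $\ell(s)=0$ for $s\ne0$. There User~2 hears $X_1$ exactly when it is silent.
\end{example}

\begin{example}[Degraded eavesdroppers]\label{ex:deg}
If $Z$ is generated from $Y$ by any channel, take $\mathcal S_{\rm e}=\emptyset$ and constant maps $g_j$. This includes the noiseless cross-links of \cite{HC26} with an arbitrary $P_{Z|X_1X_2}$, since then $Y=(X_2,X_1)$.
\end{example}

\subsection{Codes and secrecy criteria}
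User~$i$ holds $\Theta_i=(M_i,\Omega_i)$, where $M_i$ is a uniform message and $\Omega_i$ is private randomness. These four variables are independent. In an adaptive code of length $N$, the input $X_{i,t}$ is a function of $(\Theta_i,Y_i^{t-1})$, and User~$i$ estimates the other message from $(\Theta_i,Y_i^N)$. User~$i$ is non-adaptive if $X_i^N$ is a function of $\Theta_i$. There are finitely many deterministic strategies, so $\Omega_i$ may be taken finite.

A rate pair is achievable if there are codes with $N^{-1}\log|\mathcal M_i|\to R_i$ whose average error probability and leakage tend to zero. Table~\ref{tab:crit} lists the leakage for each criterion, together with a function $\psi$ used below. The capacity region is the closure of the set of achievable pairs.

\begin{table}[t]
\centering
\caption{Strong secrecy criteria.}
\label{tab:crit}
\begin{tabular}{lll}
\hline
Criterion & Leakage & $\psi(R_1,R_2)$\\
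\hline
One-sided & $I(M_1;Z^N)$ & $R_1$\\
Individual & $\max_i I(M_i;Z^N)$ & $\max\{R_1,R_2\}$\\
Joint & $I(M_1,M_2;Z^N)$ & $R_1+R_2$\\
\hline
\end{tabular}
\end{table}

\subsection{Information quantities and the capacity theorem}
A \emph{design} $P$ consists of a finite distribution
\begin{equation}
P_QP_{X_2|Q}P_{T|Q}P_{X_1|T}
\end{equation}
in which $Q$ is a function of $T$, and a map $j:\mathcal T\to\{0,\ldots,k\}$. Put $U:=f_{j(T)}(X_1)$ and define
\begin{align}
A&:=I(U;Y,Z|T), & B&:=I(X_2;S|Q),\notag\\
D&:=I(U;Z|Y,T), & F&:=I(T;Y|Q),\label{eq:quant}\\
E&:=H(Y|Z,T).\notag
\end{align}
The design is \emph{feasible} if $D\le F$.

In the code, $Q$ is a public schedule, $U$ carries User~1's data, and $T$ is a signal that the eavesdropper can predict. The data rate $A$ is what User~2 could decode if it also had $Z$. The quantity $D$ is the help that User~2 needs from $Z$, and $F$ is the rate at which $T$ can deliver that help. Finally, $B$ is User~2's data rate and $E$ is the key rate.

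\begin{theorem}[Adaptive secrecy capacity region]\label{thm:main}
Consider a layered channel with an aligned eavesdropper, under any criterion of Table~\ref{tab:crit}. Its adaptive capacity region is the set of $(R_1,R_2)\in\mathbb R_+^2$ such that
\begin{equation}\label{eq:region}
R_1\le A,\qquad R_2\le B,\qquad \psi(R_1,R_2)\le E
\end{equation}
for some feasible design. It suffices to take $|\mathcal Q|\le5$ and $|\mathcal T|\le5(|\mathcal X_1|+3)$. The region is unchanged if the leakage is only required to be $o(N)$.
\end{theorem}

\begin{remark}[Noiseless cross-links]
If $Y=(X_2,X_1)$, then $D=0$ and it is optimal to take $T=Q$ and $U=X_1$. The region becomes $R_i\le H(X_i|Q)$, $\psi\le H(X_1,X_2|Z,Q)$. In the binary family of \cite{HC26}, $Z$ is binary, so uniform inputs give $H(X_1,X_2|Z)\ge\log2$. The adaptive one-sided region of that family is therefore the whole square $[0,\log2]^2$.
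\end{remark}

\section{Converse for arbitrary adaptive codes}
\label{sec:conv}

The converse first produces \eqref{eq:region} with a general auxiliary variable $\widetilde U$ in place of $U$. The next lemma, proved in Appendix~\ref{app:layer}, replaces it by a choice of top layers.

\begin{lemma}[Filling the top layers]\label{lem:layer}
Let $(\widetilde U,X_1)$ be independent of $S$, and let $(Y,Z)$ be the outputs of a layered channel with an aligned eavesdropper. There is a random level $\Gamma$, independent of all these variables, such that $U=f_\Gamma(X_1)$ satisfies
\begin{align*}
I(U;Y,Z|\Gamma)&\ge I(\widetilde U;Y,Z),\\
I(U;Z|Y,\Gamma)&\le I(\widetilde U;Z|Y).
\end{align*}
\end{lemma}

\begin{IEEEproof}[Proof of the converse part of Theorem~\ref{thm:main}]
Take codes with rates tending to $(R_1,R_2)$, vanishing error, and leakage $o(N)$. Put $Q_t=Y^{t-1}$ and $T_t=(Y^{t-1},Z^{t-1})$.

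\textit{Step 1: Conditional independence.}
Once $y^{t-1}$ is fixed, the inputs $x_i^t$ are functions of $\theta_i$. The probability of $(\theta_1,\theta_2,y^{t-1},z^{t-1})$ is the product of
\[
P(\theta_2)\prod_{r<t}P_{S|X_2}(s_r|x_{2,r})
\]
and
\[
P(\theta_1)\prod_{r<t}P_{YZ|X_1S}(y_r,z_r|x_{1,r},s_r).
\]
Hence, for $1\le t\le N+1$,
\begin{equation}\label{eq:ci}
\Theta_2\perp(\Theta_1,Z^{t-1})\mid Y^{t-1}.
\end{equation}
In particular, $H(M_i|Y^N)=H(M_i|Y^N,\Theta_{3-i})$. Fano's inequality then gives
\begin{equation}\label{eq:fano}
H(M_1,M_2|Y^N)=o(N).
\end{equation}

\textit{Step 2: Rate bounds.}
By \eqref{eq:fano} and the chain rule,
\begin{equation}\label{eq:c1}
NR_1\le\sum_tI(M_1;Y_t,Z_t|T_t)+o(N).
\end{equation}
By \eqref{eq:ci}, $X_{1,t}$ is independent of $(\Theta_2,S_t)$ given $Q_t$. Since $Y_t$ is a function of $(S_t,X_{1,t})$,
\begin{align}
NR_2&\le\sum_tI(\Theta_2;Y_t|Q_t)+o(N)\notag\\
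&\le\sum_tI(X_{2,t};S_t|Q_t)+o(N).
\end{align}
Let $M$ be any message, or message pair, protected by the criterion. Then
\[
H(M)\le I(M;Z^N)+H(Y^N|Z^N)+H(M|Y^N),
\]
and therefore
\begin{equation}
N\psi(R_1,R_2)\le\sum_tH(Y_t|Z_t,T_t)+o(N).
\end{equation}

\textit{Step 3: Feasibility.}
Because $Q_t$ is a function of $T_t$,
\[
I(M_1;Y_t|Q_t)\le I(T_t;Y_t|Q_t)+I(M_1;Y_t|T_t).
\]
It follows that
\begin{align}
&\sum_t\bigl[I(M_1;Z_t|Y_t,T_t)-I(T_t;Y_t|Q_t)\bigr]\notag\\
&\quad\le\sum_t\bigl[I(M_1;Y_t,Z_t|T_t)-I(M_1;Y_t|Q_t)\bigr]\notag\\
&\quad=I(M_1;Z^N|Y^N)=o(N),\label{eq:c4}
\end{align}
where the last step uses \eqref{eq:fano}.

\textit{Step 4: Reduction to a design.}
Let $\mathsf t$ be an independent uniform time. Put $Q=(\mathsf t,Q_{\mathsf t})$, $T=(\mathsf t,T_{\mathsf t})$, and $\widetilde U=M_1$, and take the channel variables at time $\mathsf t$. By \eqref{eq:ci}, the input law has the form $P_QP_{X_2|Q}P_{T|Q}P_{\widetilde UX_1|T}$.

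Apply Lemma~\ref{lem:layer} conditionally on each value of $T$, and adjoin $\Gamma$ to $T$. Since $\Gamma$ is conditionally independent of the channel variables, this leaves $B$, $E$, and $F$ unchanged. By \eqref{eq:c1}--\eqref{eq:c4}, the resulting design satisfies \eqref{eq:region} and $D\le F$ up to $o(1)$.

\textit{Step 5: Cardinalities and the limit.}
Write
\[
F-D=H(Y|Q)-\bigl[H(Y|T)+I(U;Z|Y,T)\bigr].
\]
For each value of $Q$, reweight the values of $T$ so as to preserve the conditional law of $X_1$ and the contributions to $A$, to $E$, and to the bracket. These are $|\mathcal X_1|+2$ averages, so by Carath\'eodory's theorem $|\mathcal X_1|+3$ values suffice. The quantities $B$ and $H(Y|Q)$ are unaffected. Next reweight $Q$ to preserve $A$, $B$, $E$, and $F-D$, for which five values suffice.

Designs on these fixed alphabets form a compact set on which \eqref{eq:quant} is continuous. A subsequential limit as $N\to\infty$ is feasible and satisfies \eqref{eq:region}.
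\end{IEEEproof}

\section{Forwarding the eavesdropper's observation}
\label{sec:code}

We first build a code with no secrecy requirement. It carries data at rates $A$ and $B$ while leaving the common output with equivocation rate $E$.

\begin{proposition}[Forwarding code]\label{prop:inner}
Consider a layered channel with an aligned eavesdropper, a feasible design, and $\epsilon>0$. There are an integer $\nu$ and $\alpha>0$ with the following property. For all large $n$, some adaptive code of length $N_0=(\nu+1)n$ carries independent uniform bit strings $W_1,W_2$ such that
\begin{enumerate}
\item $H(W_1)\ge N_0(A-\epsilon)$ and $H(W_2)\ge N_0(B-\epsilon)$;
\item $(W_1,W_2)$ can be decoded from $Y^{N_0}$ with error probability at most $e^{-\alpha n}$;
\item $H(Y^{N_0}|Z^{N_0})\ge N_0(E-\epsilon)$.
\end{enumerate}
\end{proposition}

\begin{IEEEproof}
\textit{Step 1: The forwarded variable.}
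Put $\widehat Z:=g_{j(T)}(Z)$. By (E1) and (E2), it is also a function of $(T,U,S)$. Given $T$ and an exposed state, $\widehat Z$ and $U$ determine each other. Given $T$ and any other state, $\widehat Z$ is constant and $Z$ is independent of $U$ given $Y$. Thus
\begin{equation}\label{eq:hat}
D=H(\widehat Z|Y,T),\qquad A=I(U;Y,\widehat Z|T).
\end{equation}

Suppose $D=F>0$. Adjoin to $T$ an independent coin that sets $j(T)=0$ with a small probability. This multiplies $A$ and $D$ by a factor just below one and preserves $B,E,F$. We may therefore assume that $D<F$ or $D=0$. If $D=0$, put $\rho=0$; otherwise choose $D<\rho<F$. Put $r_1=(A-\epsilon/4)^+$ and $r_2=(B-\epsilon/4)^+$, and choose $\nu$ with $(A+B)/(\nu+1)<\epsilon/4$.

\textit{Step 2: Codebooks and encoding.}
There are $\nu+1$ blocks of length $n$. Let $c$ range over $\lceil e^{n\rho}\rceil$ bins, and let $w_i$ range over strings of $\lfloor nr_i/\log2\rfloor$ bits. Independently for each block $b$, generate
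\begin{itemize}
\item an i.i.d. sequence $Q^n$;
\item words $T^n(c)$ and $X_2^n(w_2)$, independently given $Q^n$, from $P_{T|Q}^{\otimes n}$ and $P_{X_2|Q}^{\otimes n}$;
\item words $U^n(c,w_1)$, independently given $T^n(c)$, from $P_{U|T}^{\otimes n}$;
\item a uniformly random map $\varphi_b$ from $\widehat Z$-sequences to bins.
\end{itemize}
Let $\mathsf C$ be the whole collection. Write $W_i=(W_{i,1},\ldots,W_{i,\nu})$. The first bin $c_1$ and the strings $W_{i,\nu+1}$ are fixed.

In block $b$, User~2 sends $X_2^n(W_{2,b})$. User~1 passes $T_b^n:=T^n(c_b)$ and $U^n(c_b,W_{1,b})$ through $P_{X_1|TU}^{\otimes n}$ and sends the result. Having observed the states, User~1 computes $\widehat Z_b^n$ and sets
\begin{equation}\label{eq:next}
c_{b+1}=\varphi_b(\widehat Z_b^n).
\end{equation}
The indices used in block $b$ are independent of that block's codebook. Under the ensemble, the selected words and the outputs of each block are therefore i.i.d. with the law of the design.

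\textit{Step 3: Reliability.}
Use the following joint-typicality decoders \cite{EK}. Decode each $c_b$ from the common output $Y_b^n$ of block $b$, which works because $\rho<I(T;Y|Q)$. For $b\le\nu$, recover $\widehat Z_b^n$ from its bin $c_{b+1}$ and the side information $(Y_b^n,T_b^n)$, which works because $\rho>H(\widehat Z|Y,T)$. If $D=0$, there is one bin and $\widehat Z$ is a function of $(Y,T)$, so both operations are error-free.

Then decode $W_{1,b}$ from $(Y_b^n,\widehat Z_b^n,T_b^n)$ and $W_{2,b}$ from the states. By \eqref{eq:hat}, each of $r_1,r_2$ is zero or strictly below the corresponding mutual information. No encoder uses a decoded value, so a union bound over these operations applies. The ensemble error is at most $e^{-2\alpha n}$ for some $\alpha>0$ and all large $n$.

\textit{Step 4: Equivocation.}
Write $\mathbf Y=Y^{N_0}$, $\mathbf Z=Z^{N_0}$, and $W=(W_1,W_2)$. By \eqref{eq:next} and induction, $T_b^n$ is a function of $\mathsf C$ and the eavesdropper's outputs before block $b$. Hence
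\begin{equation}\label{eq:e1}
H(\mathbf Z|\mathsf C)\le\sum_bH(Z_b^n|T_b^n)=N_0H(Z|T).
\end{equation}
Given $W$, $\mathsf C$, and all earlier outputs, the three selected words of a block are fixed and pass through a memoryless channel. Therefore
\begin{align}
H(\mathbf Y,\mathbf Z|W,\mathsf C)&=N_0H(Y,Z|T,U,X_2)\notag\\
&=N_0\bigl[H(Y,Z|T)-A-B\bigr],\label{eq:e2}
\end{align}
where we used $I(X_2;Y,Z|T,U)=I(X_2;S|Q)$. Fano's inequality gives
\begin{equation}\label{eq:e3}
I(W;\mathbf Y,\mathbf Z|\mathsf C)\ge\nu n(r_1+r_2)-o(n).
\end{equation}
Adding \eqref{eq:e2} and \eqref{eq:e3} and subtracting \eqref{eq:e1}, we obtain
\[
H(\mathbf Y|\mathbf Z,\mathsf C)\ge N_0(E-3\epsilon/4)-o(n).
\]

\textit{Step 5: Codebook selection.}
By Markov's inequality, codebooks with error above $e^{-\alpha n}$ have total probability at most $e^{-\alpha n}$. Every codebook has equivocation $O(n)$, so these contribute $o(1)$ to the average. Some remaining codebook thus satisfies both 2) and 3). Property 1) follows from the choice of $r_1,r_2,\nu$.
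\end{IEEEproof}

\section{Leakage propagation with recycled keys}
\label{sec:leak}

We now hash the common output of each round into a key for the next round. Both users know that output exactly, so they always hold the same key. The key does depend on the preceding ciphertext. We handle this dependence by fixing the protected message and following the law of the eavesdropper's outputs. The extraction step is a standard form of privacy amplification \cite{BBCM,MW}, proved in Appendix~\ref{app:pa}.

\begin{lemma}[Key extraction]\label{lem:pa}
Let $(\mathbf Y^n,\mathbf Z^n)$ be $n$ independent copies of a finite pair $(\mathbf Y,\mathbf Z)$ with $\mathbf Y\in\mathcal Y^{N_0}$. Suppose that
\[
d\log2\le n\bigl(H(\mathbf Y|\mathbf Z)-2\epsilon N_0\bigr).
\]
Then some function $K\in\{0,1\}^d$ of $\mathbf Y^n$ satisfies
\[
d_{\rm TV}(P_{\mathbf Z^nK},P_{\mathbf Z^n}\times{\rm Unif})\le\delta_n:=2e^{-\beta n},
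\]
where $\beta>0$ depends only on $\epsilon>0$ and $|\mathcal Y|$.
\end{lemma}

\begin{IEEEproof}[Proof of the direct part of Theorem~\ref{thm:main}]
Let $(R_1,R_2)$ satisfy \eqref{eq:region} for a feasible design, and take the code of Proposition~\ref{prop:inner}.

\textit{Step 1: Rounds and keys.}
A round consists of $n$ runs of that code. Its \emph{nominal law} is the law obtained when all input strings are independent and uniform. Put
\[
d_i=\bigl\lfloor nN_0(R_i-3\epsilon)^+/\log2\bigr\rfloor,\qquad d=\psi(d_1,d_2).
\]
User~$i$ has at least $d_i$ input bits per round. If $d=0$, no key is needed. Otherwise $d\log2\le nN_0(E-3\epsilon)$, so Lemma~\ref{lem:pa} supplies a $d$-bit key function for the nominal law.

Use rounds $0,1,\ldots,n$. Let $K_r$ be the key computed from round $r$, and let $\mathsf Z_r$ be the eavesdropper's output in that round. Round $0$ carries private uniform bits. In round $r\ge1$, User~$i$ sends $d_i$ new message bits and fills its other input bits with fresh private uniform bits.

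Protected message bits are first added modulo two to bits of $K_{r-1}$. Under joint secrecy the users take disjoint parts of the key. Under individual secrecy both take initial segments of it. Under one-sided secrecy only User~1 encrypts.

\textit{Step 2: Reliability.}
The new message bits are uniform and independent of $K_{r-1}$. Each round therefore has the nominal law, and the total error is at most $n^2e^{-\alpha n}$.

\textit{Step 3: Leakage.}
Let $M$ be a protected message or message pair, and condition on $M=m$. Under individual secrecy, do this separately for $M_1$ and $M_2$. Given all earlier rounds, $(\mathsf Z_r,K_r)$ is then generated by a kernel that depends only on $K_{r-1}$.

If this kernel is fed a uniform key, the input strings of the round are independent and uniform. Indeed, the fixed message bits are padded with distinct key bits, and every other input bit contains its own fresh uniform bit. The kernel therefore maps the uniform law to the nominal law of $(\mathsf Z_r,K_r)$.

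Let $P^*$ be the nominal law of $\mathsf Z_r$, and put
\[
\Delta_r=d_{\rm TV}\bigl(P_{\mathsf Z_0\cdots\mathsf Z_rK_r|M=m},\,(P^*)^{\otimes(r+1)}\times{\rm Unif}\bigr).
\]
Lemma~\ref{lem:pa} gives $\Delta_0\le\delta_n$. Apply the kernel to both laws in $\Delta_{r-1}$ and discard $K_{r-1}$. Data processing, Lemma~\ref{lem:pa}, and the triangle inequality give $\Delta_r\le\Delta_{r-1}+\delta_n$.

Thus the law of $(M,\mathsf Z_0,\ldots,\mathsf Z_n)$ is within $\Delta=(n+1)\delta_n$ of a product law with the same marginal on $M$. For large $n$, continuity of conditional entropy \cite[Lemma~3]{HC26} gives
\[
I(M;\mathsf Z_0,\ldots,\mathsf Z_n)\le2\Delta\log|\mathcal M|+2h_2(\Delta).
\]
This tends to zero because $\log|\mathcal M|=O(n^3)$.

\textit{Step 4: Rates.}
The total length is $(n+1)nN_0$, and the rates tend to $(R_i-3\epsilon)^+$. Consecutive lengths have ratio tending to one. Padding with fixed inputs therefore covers all large $N$ without changing error or leakage. Letting $\epsilon\downarrow0$ completes the proof.
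\end{IEEEproof}

\section{One-sided secrecy with a non-adaptive User~1}
\label{sec:na}

We return to the additive channels of Example~\ref{ex:add}. Put $w(s):=|G_{\ell(s)}|$. This is the number of candidates for $X_1$ that User~2 is left with after sending $s$. We assume the following \emph{coset condition}: for every $j$, the set
\[
\mathcal A_j:=\{s\in G:\ell(s)\ge j\}
\]
is a union of cosets of $G_j$. In words, whether User~2 hears the top $j$ layers depends only on the top $j$ layers of its own input. Define
\begin{equation}
\Lambda(\lambda):=\sum_{s\in G}w(s)^{-\lambda}.
\end{equation}

\begin{theorem}[Non-adaptive capacity region]\label{thm:na}
Consider an additive channel of Example~\ref{ex:add} that satisfies the coset condition, and let User~1 be non-adaptive. Whether or not User~2 may adapt, the one-sided capacity region is the set of $(R_1,R_2)\in\mathbb R_+^2$ with
\begin{equation}\label{eq:na}
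\lambda R_1+(1-\lambda)R_2\le\log\Lambda(\lambda)\quad\text{for all }\lambda\in[0,1].
\end{equation}
The largest $R_1$ in this region is $\log\sum_s1/w(s)$.
\end{theorem}

\begin{IEEEproof}
Fix $\lambda$ and write $\Lambda=\Lambda(\lambda)$.

\textit{Step 1: An auxiliary receiver.}
Put $a_0=|G|^{-\lambda}$ and $a_j=|G_j|^{-\lambda}-|G_{j-1}|^{-\lambda}\ge0$ for $j\ge1$. Then
\begin{equation}\label{eq:weights}
\sum_{j\le\ell(s)}a_j=w(s)^{-\lambda},\qquad\sum_ja_j|\mathcal A_j|=\Lambda.
\end{equation}
Given a code, draw at each time a level $\Gamma_t\le\ell(S_t)$ with fresh randomness, choosing $j$ with probability $a_jw(S_t)^\lambda$. These levels do not affect the code. Put $J_t=(\Gamma_t,f_{\Gamma_t}(X_{1,t}))$. Secrecy gives
\begin{equation}\label{eq:split}
NR_1\le H(M_1|J^N)+I(M_1;J^N|Z^N)+o(N).
\end{equation}

\textit{Step 2: User~2 versus the auxiliary receiver.}
Let $\Xi_t=(\Theta_2,Y^t,\Gamma^t)$. It determines $J^t$ and $S_{t+1}$. By Fano's inequality,
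\begin{align*}
H(M_1|J^N)&\le I(\Theta_1;\Xi_N|J^N)+o(N)\\
&=I(\Theta_1;\Xi_N)-I(\Theta_1;J^N)+o(N).
\end{align*}
The level $\Gamma_t$ is independent of $\Theta_1$ given $\Xi_{t-1}$. Moreover, $X_{1,t}$ is a function of $\Theta_1$, because User~1 is non-adaptive. The chain rule therefore gives
\begin{align*}
I(\Theta_1;\Xi_N)&=\sum_tH\bigl(f_{\ell(S_t)}(X_{1,t})\big|\Xi_{t-1},\Gamma_t\bigr),\\
I(\Theta_1;J^N)&\ge\sum_tH\bigl(f_{\Gamma_t}(X_{1,t})\big|J^{t-1},\Gamma_t\bigr)\\
&\ge\sum_tH\bigl(f_{\Gamma_t}(X_{1,t})\big|\Xi_{t-1},\Gamma_t\bigr).
\end{align*}
A coset of $G_{\Gamma_t}$ contains $|G_{\Gamma_t}|/w(S_t)$ cosets of $G_{\ell(S_t)}$. Hence
\begin{equation}\label{eq:first}
H(M_1|J^N)\le\sum_t\mathbb E\log\frac{|G_{\Gamma_t}|}{w(S_t)}+o(N).
\end{equation}

\textit{Step 3: The auxiliary receiver versus the eavesdropper.}
If $Z_t=z$ and $\Gamma_t=j$, then $X_{1,t}\in z-\mathcal A_j$. By the coset condition, this leaves $|\mathcal A_j|/|G_j|$ values for $J_t$. Give each of them weight $a_j|G_j|/\Lambda$. By \eqref{eq:weights}, the weights for all levels sum to one, so
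\[
H(J_t|Z_t)\le\mathbb E\log\frac{\Lambda}{a_{\Gamma_t}|G_{\Gamma_t}|}.
\]
Conditioning further on both input sequences gives
\[
H(J^N|M_1,Z^N)\ge\sum_t\mathbb E\log\frac{1}{a_{\Gamma_t}w(S_t)^\lambda}.
\]
Consequently,
\begin{equation}\label{eq:second}
I(M_1;J^N|Z^N)\le\sum_t\mathbb E\log\frac{\Lambda\,w(S_t)^\lambda}{|G_{\Gamma_t}|}.
\end{equation}

\textit{Step 4: Combining the bounds.}
Let $\bar w=N^{-1}\sum_t\mathbb E\log w(S_t)$. From \eqref{eq:split}--\eqref{eq:second},
\[
R_1\le\log\Lambda-(1-\lambda)\bar w+o(1).
\]
User~1 decodes $M_2$ from $(\Theta_1,S^N)$, so $NR_2\le H(S^N)+o(N)$. Bounding each $H(S_t)$ by its cross-entropy with $P_\lambda(s):=w(s)^{-\lambda}/\Lambda$ gives
\[
R_2\le\log\Lambda+\lambda\bar w+o(1).
\]
The weighted sum of these two bounds is \eqref{eq:na}.

\textit{Step 5: Achievability.}
We use \cite[Theorem~1]{HC26} without prefix channels. For independent inputs, let
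\begin{align*}
\gamma_1&=I(X_1;Y_2|X_2)-I(X_1;Z),\\
\gamma_2&=I(X_2;Y_1|X_1)-I(X_2;Z),\\
\gamma_3&=I(X_1;Y_2|X_2)+I(X_2;Y_1|X_1)-I(X_1,X_2;Z).
\end{align*}
If all three are positive, that theorem shows that non-adaptive codes achieve $(\min\{\gamma_1,\gamma_3\},I(X_2;Y_1|X_1))$ under strong one-sided secrecy.

Take $X_1$ uniform and $S\sim P_\lambda$, and put $\bar w=\mathbb E\log w(S)$. Then $\gamma_2=H(S)=\log\Lambda+\lambda\bar w$ and $\gamma_1=\gamma_3=H(S)-\bar w$. The coset $s+G_{\ell(s)}$ lies in $\mathcal A_{\ell(s)}$, so $\Lambda\ge w(s)^{1-\lambda}$ for every $s$. Thus $\gamma_1\ge0$. The pair $(H(S)-\bar w,H(S))$ is achievable, by the cited theorem if $\gamma_1>0$ and trivially otherwise. It meets the bound \eqref{eq:na} for this $\lambda$ with equality.

The non-adaptive capacity region is closed and convex, and is preserved when either rate is decreased. It is therefore determined by its supporting lines with nonnegative normals, all of which we have found.
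\end{IEEEproof}

\begin{remark}[Partial cancellation]
Let $G=\mathbb F_2^k$, and let $G_j$ consist of the vectors with at least $j$ leading zeros. Suppose that User~2 hears $\kappa$ more layers than its input has leading zeros, up to a maximum of $k$, where $0\le\kappa\le k$. Then $\mathcal A_j=G_{(j-\kappa)^+}$, and Theorem~\ref{thm:na} gives the capacity $\kappa+\log_2(1+(k-\kappa)/2)$ bits. The second term comes from randomizing the strength of the jamming signal.
\end{remark}

\section{A half-duplex channel family}
\label{sec:hd}

Consider the half-duplex channel of Example~\ref{ex:add} with $|G|=q\ge2$. Put
\begin{equation}
L=\log q,\quad C_{\rm N}=\log\Bigl(2-\frac1q\Bigr),\quad C_{\rm A}=\frac{L^2}{2L-C_{\rm N}}.
\end{equation}

\subsection{Exact adaptive and non-adaptive capacities}
To evaluate Theorem~\ref{thm:main} we need the following Fano-type inequality, proved in Appendix~\ref{app:fano}.

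\begin{lemma}\label{lem:fano}
Let $X$ and $S$ be independent elements of $G$, and let $\tau=\Pr\{S\ne0\}$. Then
\[
H(X|X+S)-\tau L\le\frac{C_{\rm N}}{L}H(X).
\]
\end{lemma}

\begin{theorem}[Half-duplex capacities]\label{thm:hd}
The following hold for the half-duplex channel.
\begin{enumerate}
\item Under one-sided or individual secrecy, the largest $R_1$ in the adaptive region is $C_{\rm A}$, and $(C_{\rm A},C_{\rm A})$ belongs to the region.
\item Under joint secrecy, the adaptive region is the triangle $R_1/C_{\rm A}+R_2/L\le1$ in $\mathbb R_+^2$.
\item If User~1 is non-adaptive, the largest $R_1$ under one-sided secrecy is $C_{\rm N}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The coset condition holds and $\Lambda(1)=1+(q-1)/q$, so part 3) follows from Theorem~\ref{thm:na}. Put $\mu=C_{\rm A}/L$. Then $0<\mu<1$ and
\begin{equation}\label{eq:mu}
1-2\mu+\mu C_{\rm N}/L=0.
\end{equation}

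\textit{Step 1: Upper bound.}
We claim that every design satisfies
\begin{equation}\label{eq:lag}
(1-\mu)A+\mu(E+F-D)\le\mu L.
\end{equation}
Condition on a value of $T$. Let $\tau$ be the conditional probability that $S\ne0$, which depends only on $Q$. Let $h$ and $e$ be the conditional values of $H(X_1)$ and $H(X_1|Z)$. Given $Z$, the variables $Y$ and $X_1$ determine each other, so $E$ is the average of $e$. Also, $F$ is at most the average of $(1-\tau)(L-h)$.

If $j(T)=0$, the contributions to $A$ and $D$ vanish. Since $e\le h$, the resulting term in the bound for the left side of \eqref{eq:lag} is
\[
\mu\bigl[e+(1-\tau)(L-h)\bigr]\le\mu L.
\]
If $j(T)=1$, the contributions to $A$ and $D$ are $h$ and $\tau h$. The term is then
\begin{align*}
&(1-\mu)h+\mu\bigl[e+(1-\tau)(L-h)-\tau h\bigr]\\
&\quad=\mu L+(1-2\mu)h+\mu(e-\tau L)\le\mu L,
\end{align*}
by Lemma~\ref{lem:fano} and \eqref{eq:mu}. This proves \eqref{eq:lag}. Theorem~\ref{thm:main} now gives
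\[
(1-\mu)R_1+\mu\,\psi(R_1,R_2)\le C_{\rm A},
\]
which implies the upper bounds in 1) and 2).

\textit{Step 2: An optimal design.}
Let $P^\star(0)=q/(2q-1)$ and $P^\star(s)=1/(2q-1)$ for $s\ne0$. This law has $\tau^\star=(q-1)/(2q-1)$ and entropy $H^\star=C_{\rm N}+\tau^\star L\le L$. Let $Q$ select one of three modes, with $X_1$ uniform in each:
\begin{itemize}
\item \emph{data}: $S\sim P^\star$, $T=Q$, and $j=1$;
\item \emph{forwarding}: $S=0$, $T=(Q,X_1)$, and $j=0$;
\item \emph{key}: $S$ uniform, $T=Q$, and $j=0$.
\end{itemize}
Table~\ref{tab:modes} gives their probabilities, which sum to one by \eqref{eq:mu}, and their information quantities. Averaging gives $D=F$ and $A=B=E=C_{\rm A}$. This yields $(C_{\rm A},C_{\rm A})$ in 1) and $(C_{\rm A},0)$ in 2). The key mode alone yields $(0,L)$, and time sharing fills the triangle.
\end{IEEEproof}

\begin{table}[t]
\centering
\caption{An optimal design for the half-duplex channel.}
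\label{tab:modes}
\begin{tabular}{lcccccc}
\hline
Mode & Probability & $A$ & $B$ & $E$ & $D$ & $F$\\
\hline
Data & $\mu$ & $L$ & $H^\star$ & $H^\star$ & $\tau^\star L$ & $0$\\
Forwarding & $\mu\tau^\star$ & $0$ & $0$ & $0$ & $0$ & $L$\\
Key & $\mu(1-H^\star/L)$ & $0$ & $L$ & $L$ & $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Receiver jamming]
The scheme in which a half-duplex receiver jams at random times is due to Lai, El Gamal, and Poor \cite{LEP}. In the noiseless binary case, their achievable-rate expression equals $\log_2(3/2)$ bits when the input is uniform and the receiver jams one third of the time. Part 3) shows that this is optimal whenever the sender ignores the return signal, even if the receiver jams adaptively.
\end{remark}

\subsection{Comparison with key exchange}
In this subsection $q=2$ and all quantities are in bits. For independent pairs $(V_1,X_1)$ and $(V_2,X_2)$, put
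\begin{align*}
I_1&=I(V_1;Y_2|X_2),\\
I_2&=I_1+I(V_2;Y_1|X_1)-I(V_1,V_2;Z).
\end{align*}
The regions of \cite[Theorem~3]{HC26} and \cite[Theorem~2]{GKYG} require $R_1\le\min\{I_1,I_2\}$, where both terms may be averaged over a time-sharing variable.

\begin{proposition}[Key exchange is not optimal]
On the binary half-duplex channel, every pair in these two regions has $R_1\le1/\log_23$.
\end{proposition}

\begin{IEEEproof}
Let $a=I(V_1;X_1)\in[0,1]$ and $\tau=\Pr\{S=1\}$. Then $I_1=(1-\tau)a$. Also,
\[
I(V_1,V_2;Z)\ge I(V_1,V_2,S;Z)-H(S|V_2)\ge a-H(S|V_2),
\]
so $I_2\le h_2(\tau)-\tau a$. With $\eta=1/\log_23$,
\[
(1-\eta)I_1+\eta I_2\le(1-\eta-\tau)a+\eta h_2(\tau).
\]
The right side is affine in $a$. At $a=0$ it is at most $\eta$. At $a=1$ it equals
\[
1-\eta+\eta\bigl[h_2(\tau)-\tau\log_23\bigr]\le1-\eta+\eta\log_2\tfrac43=\eta.
\]
The bound is preserved by averaging.
\end{IEEEproof}

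The non-adaptive capacity, this bound on key exchange, and the adaptive capacity are thus, in that order,
\[
\log_2\frac32\approx0.585,\quad\frac1{\log_23}\approx0.631,\quad\frac1{\log_2(8/3)}\approx0.707.
\]

\section{Conclusion}
\label{sec:end}

We found the adaptive capacity regions of layered two-way wiretap channels with an aligned eavesdropper, under one-sided, individual, and joint secrecy. The optimal code uses the return link for two purposes: to renew the key, and to learn what the eavesdropper already knows. The single constraint $I(U;Z|Y,T)\le I(T;Y|Q)$ governs the second use in both the construction and the converse. On the binary half-duplex channel, the resulting rate is strictly above the key-exchange bound.

Only Lemma~\ref{lem:layer} uses alignment in the converse. Steps 1--3 therefore give an outer bound, with a general auxiliary variable, for a layered channel with any eavesdropper. We do not know the capacity when User~2 misses symbols and the eavesdropper sees them through noise that User~1 cannot observe.

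\appendices

\section{Proof of Lemma~\ref{lem:layer}}
\label{app:layer}
Put $m_j=I(\widetilde U;f_j(X_1))$ and $H_j=H(f_j(X_1))$. In an exposed state, $Z$ determines $X_1$ by (E1). In any other state, $Z$ is independent of $\widetilde U$ given $Y$ by (E2). Since $S$ is independent of $(\widetilde U,X_1)$,
\begin{align}
I(\widetilde U;Y,Z)&=\sum_{s\in\mathcal S_{\rm e}}P_S(s)m_k+\sum_{s\notin\mathcal S_{\rm e}}P_S(s)m_{\ell(s)},\label{eq:l1}\\
I(\widetilde U;Z|Y)&=\sum_{s\in\mathcal S_{\rm e}}P_S(s)\bigl(m_k-m_{\ell(s)}\bigr).\label{eq:l2}
\end{align}
We have $0=H_0\le\cdots\le H_k$ and $0\le m_k\le H_k$. Choose an independent $\Gamma$, supported on at most two adjacent levels, with $\mathbb EH_\Gamma=m_k$. For $U=f_\Gamma(X_1)$,
\[
m_j':=I(U;f_j(X_1)|\Gamma)=\mathbb EH_{\min\{j,\Gamma\}}=\min\{H_j,m_k\}.
\]
Thus $m_k'=m_k$, and $m_j'\ge m_j$ for every $j$. Conditionally on $\Gamma$, formulas \eqref{eq:l1} and \eqref{eq:l2} hold for $U$ with $m_j'$ in place of $m_j$. Both inequalities follow.

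\section{Proof of Lemma~\ref{lem:pa}}
\label{app:pa}
Let $\xi=-\log P(\mathbf Y|\mathbf Z)\ge0$. For $v\ge0$ we have $\Pr\{\xi>N_0\log|\mathcal Y|+v\}\le e^{-v}$. Hence $\mathbb E\xi^2\le N_0^2\sigma^2$, where $\sigma=\log|\mathcal Y|+2$.

Put $\theta=n(\mathbb E\xi-\epsilon N_0)$. Chernoff's bound, with $e^{-x}\le1-x+x^2/2$ for $x\ge0$, gives
\[
\Pr\{P(\mathbf Y^n|\mathbf Z^n)>e^{-\theta}\}\le e^{-n\epsilon^2/(2\sigma^2)}.
\]
For any key function, this part of the distribution contributes at most its mass to the total variation distance.

Apply a uniformly random function with values in $\{0,1\}^d$ to the remaining part. For each value of $\mathbf Z^n$, the remaining conditional masses have sum of squares at most $e^{-\theta}$. This also bounds the expected squared $\ell_2$ distance between their image and the uniform measure of the same mass. By the Cauchy--Schwarz inequality, the expected contribution to the total variation distance is at most
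\[
\tfrac12\sqrt{2^de^{-\theta}}\le\tfrac12e^{-n\epsilon/2}.
\]
Some function does no worse than the average. Take $\beta=\min\{\epsilon^2/(2\sigma^2),\epsilon/2\}$.

\section{Proof of Lemma~\ref{lem:fano}}
\label{app:fano}
Write $Z=X+S$ and $h=H(X)$. Generate a flag $\Phi$ from $S$ alone, setting $\Phi=1$ with probability $1-1/q$ if $S=0$, and $\Phi=0$ in all other cases. Put $p=\Pr\{\Phi=1\}=(1-\tau)(1-1/q)$.

The flag is independent of $X$, and $X=Z$ when $\Phi=1$. Therefore
\begin{align*}
H(X|Z)&=H(X,\Phi|Z)-H(\Phi|X,Z)\\
&\le h_2(p)+(1-p)h-(1-\tau)h_2(1/q).
\end{align*}
Substituting $(1-\tau)h_2(1/q)=(1-\tau-p)L-p\log(1-1/q)$ and using Jensen's inequality gives
\begin{align*}
H(X|Z)-\tau L&\le h_2(p)+p\log(1-1/q)+(1-p)(h-L)\\
&\le\log\bigl(1-1/q+e^h/q\bigr).
\end{align*}
The last expression is convex in $h$. It equals $0$ at $h=0$ and $C_{\rm N}$ at $h=L$, so it is at most $C_{\rm N}h/L$ on $[0,L]$.

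\end{document}
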